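# Minimum cost globally rigid subgraphs with arbitrary costs in three dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph is globally rigid in ℝ^d if the edge lengths of a generic d-dimensional realization determine all pairwise distances. We consider the problem of finding a cheapest globally rigid spanning subgraph of a graph with arbitrary non-negative edge costs. Constant factor approximations were known for d ≤ 2, and in higher dimensions for uniform or metric costs. We give a randomized polynomial time 7-approximation algorithm for arbitrary costs in ℝ³. It rests on two structure theorems, which show that the obstacles to the global rigidity of a rigid 4-connected graph can be removed in two rounds of tree covering. The proof uses the recent solution of Graver's maximality conjecture, but no characterization of global rigidity in ℝ³. For every d we also give a randomized (2 + ln n)-approximation algorithm, where n is the number of vertices.

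## 1 Introduction

A d-dimensional *framework* consists of a graph G = (V, E) and a placement of V in ℝ^d. It is *globally rigid* if every placement with the same edge lengths is congruent to it, and *rigid* if this holds for all nearby placements. It is *generic* if its coordinates are algebraically independent over ℚ. For generic frameworks both properties depend only on the graph (see [4, 12]), so we may speak of rigid and globally rigid graphs in ℝ^d.

### 1.1 The problem and the results

In the *minimum cost globally rigid spanning subgraph problem* (MCGRSS) we are given a graph on n vertices that is globally rigid in ℝ^d, with a non-negative cost on each edge. We seek a globally rigid spanning subgraph of least total cost. Jordán and Mihálykó [13] introduced the problem, approximated its metric version, and asked for similar results with general costs. We answer their question in three dimensions.

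**Theorem 1.1.** *There is a randomized polynomial time 7-approximation algorithm for MCGRSS in ℝ³ with arbitrary non-negative costs.*

Randomness is used only to evaluate generic ranks, and the error probability can be made exponentially small.

After buying a cheapest rigid spanning subgraph G, we must buy an edge outside every supergraph of G that is not globally rigid. This is a set cover problem, and our main task is to find its structure. Two graphs H, H′ on V are *non-crossing* if there is a partition (X, S, X′) of V, with X and X′ non-empty, such that

- S ∪ X′ is a clique of H,
- S ∪ X is a clique of H′, and
- no edge of H ∪ H′ joins X to X′.

For rigid 4-connected graphs we distinguish two kinds of obstacles. The first, called blockers, have stresses generated by cliques. After a normalization, two blockers containing G either can be merged or are non-crossing (Theorem 3.5). When no blocker contains G, the maximal non-globally rigid supergraphs of G are pairwise non-crossing (Theorem 4.7). In both cases the covering problem reduces to covering a tree by paths.

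A simpler argument gives the following in all dimensions.

**Theorem 1.2.** *There is a randomized polynomial time (2 + ln n)-approximation algorithm for MCGRSS in ℝ^d with arbitrary non-negative costs, where d is part of the input.*

### 1.2 Previous work

For d = 1 the problem asks for a cheapest 2-connected spanning subgraph, which has a 2-approximation [15]. For metric costs, [13] gives ratio 2 in the plane, 4 + o(1) in ℝ³, and O(d) in general. The edge bound of Garamvölgyi and Jordán [11] gives a constant ratio for uniform costs in every dimension. Király and Mihálykó [16] solved the minimum size augmentation problem for rigid graphs in the plane.

The closest work is that of Jordán and Villányi [14]. They found a tree-like structure in rigid graphs in ℝ² and obtained a 5-approximation for general costs in the plane. We follow their plan of starting from a rigid subgraph and reducing to trees, and we use their saturated graphs. Their structure theorem depends on the characterization of global rigidity in ℝ², whose direct analogue fails in ℝ³, as K₅,₅ shows [3]. I know of no earlier approximation guarantee for general costs with d ≥ 3.

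Theorem 1.1 depends on the recent preprint [20], which proves Graver's maximality conjecture, and on the work of Clinch, Jackson and Tanigawa [1, 2]. Both enter only through Theorem 2.2. Our use of shared stress kernels follows [10, 12]. Differentiating fields of motions and stresses is also the method of [7], and the harmonic extensions in Lemma 4.6 are related to the rubber band embeddings of [17].

### 1.3 Motivation

In sensor network localization and molecular conformation, a globally rigid subgraph is a set of distance measurements that determines a generic configuration. Many such configurations are three-dimensional. Some distances may be known already and others impossible to measure, so the costs need not be metric.

## 2 Rigid and globally rigid graphs

Until Section 6 the dimension is three, and |V| = n ≥ 5. We write K(X) for the complete graph on X, and N(X) and N[X] for open and closed neighbourhoods. A vertex is *simplicial* if its neighbours form a clique. A *body* is a maximal clique with at least five vertices. Circuits, the rank r and the closure cl refer to the generic rigidity matroid. A rigid graph on V has rank 3n − 6.

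By coning [6] we may use homogeneous coordinates. A *configuration* is an n × 4 matrix p with rows p_v. Its *measurements* on a graph H are the entries of ppᵀ on the edges of H and on the diagonal. We refer to diagonal positions as *loops*. Let P be the column space of p. Unless stated otherwise, p is generic.

A *weighting* of H is a symmetric matrix supported on its edges and loops. It is a *stress* if Ωp = 0. The stresses form a space Σ(H), and Σ₅(H) is the subspace spanned by the stresses of copies of K₅ in H. The *strain* of an n × 4 matrix z is pzᵀ + zpᵀ. A weighting agrees with some strain on the edges and loops if and only if it is orthogonal to Σ(H). A *flex* is a matrix z with zero strain on the edges and loops. The graph is rigid if and only if every flex is *trivial*, that is, of the form pA with A skew-symmetric.

An algebraic statement over ℚ that holds at one generic configuration holds at all of them. We use this freely.

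**Theorem 2.1.** [4, 5, 6, 12]

(i) *H is globally rigid if and only if the common kernel of Σ(H) is P. In this case some generic p has a positive semidefinite stress with kernel P.*

(ii) *If H is rigid but not globally rigid, then every generic p has a partner q with the same measurements on H and with qqᵀ ≠ ppᵀ. Such a q has the same stresses as p and is generic up to an orthogonal transformation.*

In (ii), both configurations are regular points over a smooth point of the variety of measurements. Hence q extends to a smooth function of p near the given point.

The cofactor matroid C₂¹ is the unique maximal abstract 3-rigidity matroid [1], so by [20] it is the rigidity matroid. By [2], r(F) is therefore the minimum of |F ∪ C₁ ∪ … ∪ C_t| − t over sequences of copies of K₅, each having an edge outside its predecessors. For an optimal sequence the union has rank at most r(F), so it lies in cl(F). The t stresses are linearly independent. This gives:

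**Theorem 2.2.** [1, 2, 20] *If F = cl(F), then Σ(F) = Σ₅(F).*

A graph is *saturated* if it is not globally rigid but the addition of any new edge makes it so.

**Theorem 2.3.** [14, Section 4 and Lemma 4.1(a)] *A saturated graph H is rigid. If H[U] is rigid, then the neighbourhood of each component of H − U is a clique.*

We also use four elementary facts.

**(E1)** If each component of H − U has a clique as its neighbourhood, then rigidity and global rigidity pass from H to H[U]. Indeed, flexes and partners extend.

**(E2)** Two globally rigid graphs with four common vertices have a globally rigid union.

**(E3)** If H₁ ∩ H₂ is a rigid spanning subgraph of H₂, then Σ(H₁ ∪ H₂) = Σ(H₁) + Σ(H₂).

**(E4)** If row v of a stress is supported on a clique containing v, we can make this row zero by subtracting stresses of copies of K₅ in that clique.

### 2.1 Algorithms

Rigidity, closure, global rigidity and the linear conditions used below are decided by ranks of matrices of polynomial size and degree in p. Substituting random integers decides them in polynomial time with exponentially small error, as in [12].

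## 3 Families of cliques

Let p̄ consist of the first three columns of p, and let P̄ be its column space. A function x ∈ ℝ^V is *linear* on a set B of at least four vertices if x = pξ on B. We call ξ its *gradient* on B. The function is *planar* on B if moreover ξ₄ = 0.

For a family ℬ of sets of size at least five, let Lin(ℬ) and Pl(ℬ) be the spaces of functions that are linear, respectively planar, on each member. Let K(ℬ) be the union of the complete graphs on the members. We call ℬ *locked* if every function in Pl(ℬ) is planar on ⋃ℬ.

**Lemma 3.1.** *If ℬ is locked, then K(ℬ) is rigid.*

*Proof.* A flex equals pA_B on each member B, with A_B skew-symmetric. Its fourth column lies in Pl(ℬ), so A_B e₄ does not depend on B. Rational changes of coordinates give the same conclusion for A_B a, for every rational vector a. Hence the flex is trivial. ∎

**Lemma 3.2.** *Let B ∈ ℬ and u ∈ V. Suppose that every function in Pl(ℬ) that vanishes on B also vanishes at u. Then some locked subfamily contains B and covers u.*

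*Proof.* We may assume u ∉ B. Associate the equation x_v = ⟨p̄_v, ξ_X⟩ with each incidence v ∈ X ∈ ℬ. By Whiteley's theorem [18], a set of these equations is independent if and only if each non-empty subset, involving s vertices and m members, has at most s + 3m − 3 elements.

The equation for (u, B) is a consequence of the others, so it lies in a minimal dependent set. Deleting it leaves s + 3m − 3 independent equations on the same s vertices and m members. Their solution space has dimension three, so all m gradients agree. ∎

We call ℬ *regular* if no member contains another and:

**(R1)** every stress of K(ℬ) is a sum of stresses of the graphs K(B), B ∈ ℬ;

**(R2)** for B ∈ ℬ and u ∉ B, some function in Lin(ℬ) vanishes on B but not at u.

The bodies of a closed graph form a regular family. Theorem 2.2 gives (R1), and the columns of flexes give (R2).

Put D(B) = {ν ∈ ℝ^B : νᵀp = 0} and D̄(B) = {ν ∈ ℝ^B : νᵀp̄ = 0}, viewed as subspaces of ℝ^V.

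**Lemma 3.3.** *If ℬ is regular, then the sum of the spaces D̄(B) is direct, and hence so is the sum of the spaces D(B). Any m ≥ 1 members satisfy*

  ∑|B| − |⋃B| ≤ 3(m − 1).  (1)

*Proof.* By (R2), some y ∈ Lin(ℬ) has distinct gradients on distinct members. After a rational change of coordinates, the fourth coordinates t_B of these gradients are distinct.

Suppose that ∑ν_B = 0 with ν_B ∈ D̄(B). The matrix pᵀν_B e₄ᵀ is symmetric, so there is a weighting Ψ_B of K(B) with Ψ_B p = ν_B e₄ᵀ. Then ∑Ψ_B is a stress. By (R1) it annihilates y, which says that ∑t_B ν_B = 0. Iterating gives ∑t_B^k ν_B = 0 for all k, so every ν_B is zero. Comparing dimensions gives (1). ∎

### 3.1 Blockers

Let Pl(H) be the space of functions that are planar on every copy of K₅ in H. A *blocker* is a rigid graph H on V with Σ(H) = Σ₅(H) and Pl(H) ≠ P̄. By Theorem 2.1(i), a blocker is not globally rigid. Examples are minimally rigid graphs, two large cliques joined by six disjoint edges, and a ring of six copies of K₅ glued along disjoint edges.

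If Σ(H) is generated by stresses of a family ℬ of cliques, then Pl(H) = Pl(ℬ). Indeed, a function in Pl(ℬ) is annihilated by the stress of each K₅ for every generic choice of the fourth column of p, so it is planar on that K₅. Together with (E3) this gives the following rule.

**(M)** If two blockers have a rigid intersection and Pl(H₁) ∩ Pl(H₂) ≠ P̄, then their union is a blocker.

A blocker H is *normal* if every body B satisfies:

**(N1)** for u ∉ B, some function in Pl(H) vanishes on B but not at u;

**(N2)** H − B is connected.

The bodies of a normal blocker form a regular family.

**Lemma 3.4.** *Every blocker can be extended to a normal blocker in randomized polynomial time.*

*Proof.* Suppose that (N1) fails for B and u. Choose a K₅ in B containing a non-neighbour of u, and apply Lemma 3.2 to the family of all copies of K₅. Linear algebra finds the resulting locked subfamily. Its union is rigid by Lemma 3.1, and we make it a clique. By (E3) the result is a blocker with the same space Pl.

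Once (N1) holds, distinct bodies share at most two vertices, so the bodies can be listed. If H − B is disconnected, choose a component Z and make V − Z a clique. By (E1) and (E3), the stresses are still generated by cliques. By (N1), the space Pl still contains a non-zero function supported on Z.

Each operation adds edges, so the process stops. ∎

**Theorem 3.5.** *Let H₁ and H₂ be normal blockers such that H₁ ∩ H₂ is rigid and Pl(H₁) ∩ Pl(H₂) = P̄. Then H₁ and H₂ are non-crossing.*

*Proof.* Let J = H₁ ∪ H₂, let I_i = Pl(H_i), and let ℬ_i be the family of bodies of H_i. The hypotheses imply that both families are non-empty.

For x ∈ Lin(ℬ₁) and y ∈ Lin(ℬ₂), (E3) shows that xyᵀ + yxᵀ is orthogonal to Σ(J). It therefore agrees on J with the strain of some z. If x has gradient ξ on B ∈ ℬ₁ and y has gradient η on B′ ∈ ℬ₂, then

  z = yξᵀ + pA_B on B,  z = xηᵀ + pA_{B′} on B′,  (2)

with skew-symmetric A_B and A_{B′}. Thus, up to planar functions, the fourth column of z is ξ₄y on B and η₄x on B′.

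Let I₁(B′) consist of the functions in I₁ that are planar on all members of ℬ₂ other than B′. Define I₂(B) in the same way.

*Step 1: I₁ = ∑ I₁(B′) and I₂ = ∑ I₂(B).* By Lemma 3.3, for each B′ there is y ∈ Lin(ℬ₂) with η₄ = 1 on B′ and η₄ = 0 on the other members. Given x ∈ I₁, the fourth column of the corresponding z lies in I₁(B′). It agrees with x on B′ up to a planar function. The sum of these columns differs from x by an element of I₁ ∩ I₂ = P̄. The second equality is symmetric.

*Step 2: if x ∈ I₁(B′) vanishes on B, y ∈ I₂(B) vanishes on B′, and x_u ≠ 0, then y vanishes on N_J[u].* The fourth column of z lies in I₁ ∩ I₂ = P̄, so we can make it zero by subtracting a trivial flex. By (2), every column of z is then planar on every body of both graphs, and hence lies in P̄. Thus xyᵀ + yxᵀ agrees on J with pQpᵀ for a symmetric matrix Q. Restricting to B gives Q = 0. The loop at u now gives y_u = 0, and each edge uv gives y_v = 0.

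*Step 3: each y ∈ I₂(B) is planar on N_J[V − B].* Let u ∉ B. By (N1) and Step 1, there are B′ and x ∈ I₁(B′) such that x vanishes on B and x_u ≠ 0. By Step 2, each y ∈ I₂(B) agrees on N_J[u] with the planar function that it defines on B′. Denote its gradient by η_u(y).

Let u, v ∉ B be adjacent. Then y_u = ⟨p_u, η_v(y)⟩ for all y in I₂(B) = Pl(ℬ₂ ∪ (ℬ₁ − {B})). By Lemma 3.2, u lies in a member of this family on which the gradient is η_v(y). That member is contained in N_J[u], so η_u = η_v. The claim follows from (N2).

*Step 4.* Let int B = {u : N_J[u] = B}. By Step 3, each function in I₂(B) agrees with an element of P̄ outside int B.

Choose B′ with I₁(B′) ≠ P̄. It is contained in no member B of ℬ₁, so it is disjoint from every int B. Hence a function in I₂(B) that vanishes on B′ is supported on int B. By (N1) and Step 1, the sets int B cover V − B′. They are pairwise disjoint and non-adjacent, so (N2) gives V − B′ ⊆ int B for a single B. The required partition is (V − B, B ∩ B′, V − B′). ∎

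## 4 Structural properties of saturated graphs

In this section H is a 4-connected saturated graph, and W is its set of non-simplicial vertices. Let q be a partner of p, and put T = ppᵀ − qqᵀ. By saturation, the zero entries of T are exactly the edges and loops. In particular, every globally rigid induced subgraph of H is complete.

The columns of q are linear on each body, since they are annihilated by its stresses. If (R2) failed for a body B and a vertex u, then q would be an orthogonal image of p on B + u, and B + u would be a clique. Hence the bodies of H satisfy (R2).

Adjacent simplicial vertices have the same closed neighbourhood. By 4-connectivity, every simplicial vertex has at least four neighbours in W.

**Lemma 4.1.** *If H[U] is rigid and not complete, then W ⊆ U.*

*Proof.* Make N[Z] a clique for every component Z of H − U. By Theorem 2.3 this adds no edge inside U, so by (E1) the result is not globally rigid. It therefore equals H. ∎

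### 4.1 The stress space

**Lemma 4.2.** *Let Ω be the stress of a non-rigid circuit C ⊆ H. Write Ω = ∑Θ_B, where B runs over the bodies of cl(C) and Θ_B is a stress of K(B). Then every Θ_B is a stress of H.*

*Proof.* The decomposition exists by Theorem 2.2 and is unique by Lemma 3.3. Since Ωq = 0, the same lemma gives Θ_B q = 0. Thus Θ_B T = 0, and for each v we have

  ∑_u (Θ_B)_{uv} T_{uv} = 0.  (3)

Call a non-edge uv of H *bad in B* if (Θ_B)_{uv} ≠ 0. Since Ω_{uv} = 0, such a pair is also bad in another body. By (3), the pairs that are bad in B form a graph with no vertex of degree one, and this graph is not a triangle. If it is non-empty, it covers at least four vertices.

Fix a vertex v of a bad pair. Consider the bipartite graph joining each bad pair at v to the bodies in which it is bad. It has minimum degree at least two, so it contains a cycle. A cycle through two or three bodies would make their union rigid, which is impossible in a closed graph. So v lies on bad pairs in at least four bodies.

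Suppose that m ≥ 1 bodies have bad pairs. Let s vertices lie on such pairs, with i incidences between these vertices and bodies. Then i ≥ 4m and i ≥ 4s, so i − s ≥ 3m. This contradicts (1). ∎

These bodies are proper subsets of V(C). By induction, the stresses of any induced subgraph of H are generated by its rigid circuits. Lemma 4.1 now gives

  Σ(H − v) ⊆ Σ₅(H) for every v ∈ W.  (4)

**Lemma 4.3.** *If Σ(H) = Σ₅(H), then H is a blocker.*

*Proof.* The family ℬ of bodies is regular. By (E2), a vertex outside a body has at most three neighbours in it. If two bodies shared exactly three vertices, then Theorem 2.3, applied to their union, would show that these vertices separate H. So two bodies share at most two vertices.

For a subfamily of m bodies, put δ = ∑|B| − |⋃B|. Let η be the sum, over the covered pairs, of the number of bodies containing the pair minus one. If the subfamily satisfies (R1), then counting edges and stresses shows that its union has rank

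  3|⋃B| + 3δ − 6m − η.  (5)

Consider the m_v ≥ 1 bodies containing a vertex v. They satisfy (R1). Indeed, by Lemma 3.3 the image of a stress ∑Θ_B is the sum of the images of the Θ_B, and every other body has at most three vertices in N[v]. For this subfamily δ = m_v − 1 + η_v. The rank is at most 3|⋃B| − 6, so 2η_v ≤ 3(m_v − 1). Summing over v gives 4η ≤ 3δ for the whole family.

Suppose that Pl(H) = P̄. Then ℬ is locked and covers V, and Lemma 3.3 gives δ = 3(m − 1). Lemma 3.1 and (5) give η = δ. Hence δ = 0 and m = 1, so H is complete, a contradiction. ∎

**Lemma 4.4.** *If Σ(H) ≠ Σ₅(H), then Σ₅(H) has codimension one in Σ(H), and some rigid circuit with vertex set W has its stress outside Σ₅(H).*

*Proof.* By (E4), Σ(H[W]) maps onto Σ(H)/Σ₅(H). Let k ∈ {1, 2}. Suppose that F ⊆ H[W] is minimal such that Σ(F) has an image of dimension at least k. Then dim Σ(F) = k and Σ(F) ∩ Σ₅(H) = 0.

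By (4) and Lemma 4.2, every circuit of F is rigid and spans W. So F has 3|W| − 6 + k edges, and F − v is independent for each v ∈ W. If F − v were rigid, then Lemma 4.1 and (E2) would make W a clique, which is impossible. Hence F has minimum degree at least k + 4. For k = 2 this contradicts the number of edges. For k = 1, F is the required circuit. ∎

### 4.2 Vertices of degree five

Every circuit has a vertex of degree at most five. We next attach a matrix z to such a vertex. Alternative (A) below occurs for K₅,₅.

**Lemma 4.5.** *Let C ⊆ H be a rigid circuit with W ⊆ V(C), and let v ∈ W have degree at most five in C. Then this degree is five, and one of the following holds.*

(A) *Some z has a strain whose zero entries are exactly the edges of H and the loops other than the one at v.*

(B) *N_H(v) consists of two cliques {u₁, u₂} and N₂ with no edge between them, and N_C(v) consists of u₁, u₂ and three vertices of N₂. Some z has a strain whose zero entries are exactly the loops and the edges of H − vu₁ − vu₂. It vanishes on N₂ + v, and z_{u₁} = x₁c and z_{u₂} = x₂c for a non-zero vector c and non-zero scalars x₁, x₂.*

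*Proof.* By Lemma 4.1 and (E2), H − v is not rigid. The graph C − v has deg_C(v) − 4 degrees of freedom, and each vertex outside C has three neighbours in C − v. So the degree is five, H − v has one degree of freedom, and (H − v) ∪ C is rigid.

Suppose first that Ω_{vv} = 0 for every stress of H. Then some strain is zero on all edges and loops except the loop at v. If it were zero on a non-edge f, then every stress of H + f would also have Ω_{vv} = 0. This is impossible for a positive semidefinite stress with kernel P. Thus (A) holds.

From now on, assume that some stress has Ω_{vv} ≠ 0.

*Step 1: near v, the partner q is a partial reflection of p.* Give ℝ⁴ × ℝ⁴ the quadratic form |a|² − |b|². Let Y be the span of the isotropic vectors (p_u, q_u), u ∈ N_H[v]. Row v of any stress is a linear relation among these vectors. These rows span a space of dimension deg_H(v) − 4 and involve every neighbour of v. Hence dim Y ≤ 5.

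Let (a, b) ∈ Y^⊥. Let p′ and q′ be zero except in row v, where they equal a and b. Their strains, at p and q respectively, agree on H. So q′ is the derivative of the partner in direction p′, up to a trivial flex.

Extend Ω to a smooth field of stresses and differentiate. We get Ω′p = −Ωp′ and Ω′q = −Ωq′. Pairing the two equal strains with the weighting Ω′ gives Ω_{vv}|a|² = Ω_{vv}|b|². Thus Y^⊥ is totally isotropic, and so Y^⊥ ⊆ Y.

Since v is not simplicial, Y is not totally isotropic. Hence dim Y = 5, and the isotropic vectors of Y form two four-dimensional subspaces meeting in Y^⊥. These are the graphs of two orthogonal maps that agree on a hyperplane M containing p_v.

After an orthogonal transformation of q, we obtain a partition N_H(v) = N₀ ∪ N₁ ∪ N₂ with these properties:

- N₀ is the set of neighbours placed in M;
- q = p on N₀ ∪ N₂ + v;
- on N₁, q is the reflection of p in M.

The non-edges in N_H(v) are exactly the pairs between N₁ and N₂. Both sets have at least two elements, since each neighbour occurs in a relation. By symmetry we may assume |N₀ ∪ N₂| ≥ 3.

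*Step 2: moving v.* Let z be the non-trivial flex of H − v that vanishes on N₀ ∪ N₂. It is non-zero on N₁, as H is rigid.

Let o = ∑ν_u p_u ∈ M, where the sum is over N₀ ∪ N₁, and put z(o) = ∑ν_u z_u. Adding suitable coefficients on N₀ ∪ N₂ + v turns ν into a relation among the vectors (p_u, q_u). By the dimension count in Step 1, this relation is row v of a stress. Pairing that stress with the strain of z, extended by z_v = 0, gives ⟨z(o), p_v⟩ = 0.

Now vary p_v alone. The restriction of q to V − v stays on a curve of realizations of H − v, and it determines M. The hyperplane M is not constant, since it contains p_v. So M runs through a one-parameter family, and the level sets of the map p_v ↦ M are open subsets of M. It follows that

  z(o) ⊥ M.  (6)

We also obtain a motion q(θ) of H − v, given on N₁ by reflections in these hyperplanes. For any motion with initial velocity ż, and any stress Ω at q(0),

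  (d²/dθ²) ⟨Ω, q(θ)q(θ)ᵀ⟩ = 2 tr(żᵀΩż) at θ = 0.  (7)

*Step 3: N₀ is empty, |N₁| = 2, and the two rows of z on N₁ are parallel.* Suppose not. We first show that all the hyperplanes M contain a fixed two-dimensional subspace L.

If |N₀ ∪ N₁| ≥ 3, then z_u = Rp_u on this clique, with R skew-symmetric and non-zero. The vectors o span at least two dimensions of M. By (6), the form R vanishes on M × M. So R has rank two, and we take L = ker R ⊆ M. If |N₀ ∪ N₁| = 2, then by (6) we can take for L the orthogonal complement of the two independent rows of z.

Consequently q(θ) fixes N₀ ∪ N₂ and rotates N₁ about L. Let Ĥ = (H − v) ∪ K(N_H(v)). It is globally rigid by saturation and (E1). Apply (7) to its stresses. Since q(0) is generic up to an orthogonal map, we obtain the following statement at every generic p. On N₀ ∪ N₁ we have z_u = Rp_u for a unique skew-symmetric R of rank two, and every Ω ∈ Σ(Ĥ) satisfies

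  tr(S zᵀΩz) = ∑_{u∈N₁, w∈N₂} Ω_{uw} p_wᵀ R S R p_u  (8)

with S the identity matrix.

Replacing each p_u by gp_u gives (8) with S = g⁻¹g⁻ᵀ, for every rational invertible g. By linearity, (8) holds for all symmetric S. Take S = aaᵀ with a ∈ ker R, and choose p and Ω as in Theorem 2.1(i). Then za ∈ P. Since za vanishes on N_H(v), it is zero. This again holds at every generic configuration.

It follows that the projections of all vertices onto L stay fixed during the motion q(θ). Their projections onto the plane L^⊥ keep their norms, and keep their inner products along edges. Hence adjacent vertices outside L rotate through the same angle. At most two vertices lie in L. Together with v they separate N₁ from N₂, contradicting 4-connectivity.

*Step 4.* Let N₁ = {u₁, u₂} and z_{u_i} = x_i c. As M varies, (6) forces z(o) = 0. Thus o = x₂p_{u₁} − x₁p_{u₂} lies in every M, and the motion q(θ) fixes this combination. Both x_i are non-zero, since p_{u₁}, p_{u₂} ∉ M. The vectors indexed by N_C[v] span Y, and every neighbour in C occurs in their relation. So u₁, u₂ ∈ N_C(v).

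Put z_v = 0. Suppose that the strain of z is zero on a non-edge f. Keeping v fixed, q(θ) is then a motion of H + f − vu₁ − vu₂. For a stress Ω of H + f at q(0), orthogonality to the strain makes (Ω_{vu₁}, Ω_{vu₂}) proportional to the coefficients of o. So ⟨Ω, q(θ)q(θ)ᵀ⟩ is constant.

By (7), tr(zᵀΩz) = 0 for all stresses of H + f at generic configurations. Theorem 2.1(i) then puts the columns of z in P. They vanish on N₂ + v, so z = 0, a contradiction. Thus (B) holds. ∎

### 4.3 Saturated graphs are non-crossing in the absence of blockers

The next lemma says that a strain which survives all linear deformations of the cliques must vanish where a clique is attached to the rest of the graph.

**Lemma 4.6.** *Let ℬ be a regular family of cliques of a graph J, and let B ∈ ℬ be such that J − B is non-empty and connected. Suppose that J has a positive semidefinite stress Ω with kernel P at a generic p. Let τ be a weighting of J. Suppose that for every configuration p̃ near p with columns in Lin(ℬ), τ agrees on J with some strain at p̃. Then τ vanishes on all pairs of vertices in N_J(V − B).*

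*Proof.* For X ∈ ℬ, let L_X be the space of functions in Lin(ℬ) that vanish on X. Thus Lin(ℬ) = P ⊕ L_X. For a weighting Ψ of J, let Δ(Ψ) be the determinant of the form Ψ on L_B.

*The polynomial Δ is irreducible over ℂ.* By (R2), Δ depends on Ψ_{uu} for each u ∉ B. Suppose that Δ = Δ₁Δ₂. The polynomial Δ has degree at most one in every direction ℓℓᵀ, so one factor is constant in that direction. In particular, exactly one factor depends on Ψ_{uu}. The vectors ℓ supported on a given edge form an irreducible variety, so one factor is constant in all of their directions. Since J − B is connected, one factor is constant.

*An identity.* For Ψ near Ω, let p̃ be the unique configuration with columns in Lin(ℬ) such that p̃ = p on B and the columns of Ψp̃ are orthogonal to L_B. Write p̃ = pA_X on X ∈ ℬ. By Lemma 3.3 there is a unique decomposition

  Ψp̃ = λ + ∑_{X≠B} ν_X,

where λ is supported on B and the columns of ν_X lie in D(X).

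The same lemma shows that restriction maps Lin(ℬ − {B}) onto ℝ^B, with kernel L_B. Choose a splitting ℝ^B ⊕ L_B and write the form Ψ in blocks. Then λ = Λp, where Λ = Ψ₁₁ − Ψ₁₂Ψ₂₂⁻¹Ψ₂₁.

Let z have strain τ at p, and let z̃ have strain τ at p̃. On each X, the matrix z̃ − zA_X⁻ᵀ is a trivial flex. Expanding ⟨Ψ, τ⟩ = 2 tr(z̃ᵀΨp̃) therefore gives

  ⟨Ψ, τ⟩ = ⟨Λ, τ⟩ + 2 ∑_{X≠B} tr(zᵀν_X A_X⁻¹).  (9)

This is an identity of rational functions of Ψ.

*The sum in (9) has no pole along Δ = 0.* The matrix ν_X A_X⁻¹ is a fixed linear image of Ψp̃A_X⁻¹. The configuration p̃A_X⁻¹ equals p on X and satisfies the same orthogonality conditions as p̃. By Cramer's rule, its denominator divides the determinant Δ_X of the pairing Ψ between L_X and L_B. Moreover, det A_X is a constant multiple of Δ_X/Δ.

The polynomials Δ_X and Δ have the same degree. So if Δ divided Δ_X, then det A_X would be constant. However, every configuration p + yaᵀ, with y ∈ L_B and a small, occurs as p̃: it has a stress near Ω, because p is generic. By (R2) we can choose y with non-zero gradient on X, and then det A_X varies with a.

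*Conclusion.* By (9), ⟨Λ, τ⟩ has no pole along Δ = 0. At a general complex point of this hypersurface, the adjugate of Ψ₂₂ is xxᵀ for some x in the complexification of L_B. For every u ∉ B we have x_u² = ∂Δ/∂Ψ_{uu} ≠ 0. The absence of a pole says that the quadratic form τ vanishes at Ψ₁₂x ∈ ℂ^B.

Adding s to the weight of an edge wu, with w ∈ B and u ∉ B, leaves Ψ₂₂ unchanged and adds sx_u to coordinate w of Ψ₁₂x. So τ vanishes on a translate of the coordinate subspace indexed by N_J(V − B). It therefore vanishes on that subspace. ∎

Let H° be the spanning subgraph of H formed by the edges that lie in a K₅.

**Theorem 4.7.** *Let H₁ and H₂ be distinct saturated graphs on V such that G = H₁ ∩ H₂ is rigid and 4-connected. Suppose that none of the graphs H_i and G ∪ cl(G ∩ H_i°), i = 1, 2, is a blocker. Then H₁ and H₂ are non-crossing.*

*Proof.* By Lemmas 4.3 and 4.4, Σ(H_i) is generated by Σ₅(H_i) and the stress of one more circuit. Apply Lemma 4.5 to this circuit. In case (A) the vertex v lies in no K₅, and in case (B) the edges vu₁ and vu₂ lie in no K₅. In both cases H_i° is not rigid and does not contain the circuit. Hence the family ℬ_i of bodies of H_i is regular.

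Suppose that Σ(G) ⊆ Σ₅(H_i). Then the edges of G outside H_i° lie in no circuit of G. So the non-rigid closed graph F = cl(G ∩ H_i°) satisfies Σ(G ∪ F) = Σ(F). By Theorem 2.2 and Lemma 3.1, G ∪ F is a blocker, contrary to assumption. Therefore Σ(H_i) = Σ(G) + Σ₅(H_i). Since G is rigid, this implies:

(∗) *each edge f of H_i outside G has a non-zero weight in some stress of G + f that belongs to Σ₅(H_i).*

The graph J = H₁ ∪ H₂ is globally rigid. Choose p for it as in Theorem 2.1(i). Call p̃ *admissible* if it is near p and its columns lie in Lin(ℬ₂). The stresses in Σ₅(H₂) remain stresses at every admissible p̃. So by (∗), the values of a strain on J are obtained from its values on H₁ by a linear map that does not depend on p̃.

We claim that, after possibly interchanging the indices, H₁ has a matrix z as in (A) or (B) whose strain on H₁ is attained at every admissible p̃. If either graph has a vertex satisfying (A), this is clear, because that strain is supported on one loop. Assume that neither has.

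Choose a circuit C ⊆ G with its stress outside Σ₅(G) and with V(C) minimal. Lemma 4.2, applied to both H₁ and H₂, shows that C is rigid. Let v have degree at most five in C. By (E4) and minimality, N_C[v] is not a clique of G; say it is not a clique of H₁. By Lemmas 4.1 and 4.5, (B) holds for H₁ and v.

The set N_C[v] is a clique of H₂. Otherwise (B) would also hold for H₂ and v. As C − v has one degree of freedom, the two matrices z would have the same pair {u₁, u₂}, and after scaling they would agree on V(C). For each component Z of G − V(C), the set N_G[Z] is a clique of both graphs, with at least four vertices in V(C). Both matrices are trivial flexes on it. So they would agree everywhere, and (B) would give H₁ = H₂.

Let z(p̃) be the flex in (B) at an admissible p̃. It remains to show that the ratio x₁ : x₂ is constant. Let Γ = (G ∩ H₂°) − vu₁ − vu₂, and let R be the triangle N_C(v) ∩ N₂. By (∗), the strains of flexes of Γ, restricted to H₂°, form a space of dimension at most two that does not depend on p̃. On the pairs {u₁, u₂} × R, the strain of z(p̃) is a rank one matrix whose columns are multiples of (x₁, x₂).

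If the ratio varied, this space would contain infinitely many rank one matrices with different column spaces, and they would have a common row space. Hence at p the flexes of Γ that vanish on R would take on (u₁, u₂) exactly the values (y₁c, y₂c), with y₁ and y₂ arbitrary.

The loop conditions give c ⊥ p_{u₂}. So the 1-form ⟨dp_{u₁}, p_{u₂}⟩ would vanish on these flexes. By genericity it would vanish on the manifold of nearby realizations of Γ with the same measurements and with R fixed. Its exterior derivative would then vanish there too. But on the tangent vectors with values (c, 0) and (0, c), this derivative equals ±|c|². This contradiction proves the claim.

Now take an edge f of H₂ outside H₁. By (∗) it lies in a body B of H₂. By (E2), H₂[B ∪ Z] is not globally rigid for some component Z of H₂ − B. By (E1) and saturation, V − Z is a clique of H₂. So Z = V − B, and J − B is connected.

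Lemma 4.6 shows that the strain of z vanishes on all pairs in S = N_J(V − B). By (A) or (B), S is a clique of H₁. The graph H₁[B] is not complete, so it is not globally rigid. By (E1) and saturation, S ∪ (V − B) is a clique of H₁. The required partition is (B − S, S, V − B). ∎

## 5 Minimum cost globally rigid spanning subgraphs

Let OPT be the optimum of a three-dimensional instance on at least five vertices; smaller instances are trivial. A globally rigid graph of this size is rigid and 4-connected. We need two subroutines.

**Lemma 5.1.** *A rigid spanning subgraph G of the input can be made 4-connected in polynomial time by adding input edges of cost at most 2OPT.*

*Proof.* The graph G is 3-connected. We first find a vertex in no 3-separator, adapting the use of minimal fragments in [13]. Assuming that a 3-separator exists, choose one, S, and a component Z of G − S, with |Z| minimum. Let s ∈ Z, and suppose that s lies in a 3-separator S′.

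A component of G − S′ that avoids S would lie in Z − s. So S meets every component of G − S′. Each component of G − S is adjacent to all of S, and therefore meets S′. Thus the two separations cover the edges of G by four vertex sets in a ring, in which consecutive sets share one or two vertices.

Make these four sets cliques. If |S ∩ S′| = 1, their sizes sum to n + 7 and they share four edges. The rank is then at most 3(n + 7) − 24 − 4 = 3n − 7. If S ∩ S′ = ∅, their sizes sum to n + 6, they share two edges, and at most one of them has only two vertices. The rank is then at most 3(n + 6) − 24 − 2 + 1 = 3n − 7. Both cases contradict rigidity.

Hence a supergraph of G is 4-connected as soon as it has four openly disjoint paths from s to every other vertex. As in [15], replace each input edge by two opposite arcs. A cheapest subdigraph with such paths can be found by the algorithm of Frank and Tardos [8], and it costs at most 2OPT. ∎

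An edge set *covers* a family of graphs if it is contained in none of them.

**Lemma 5.2.** *Let ℋ be a family of pairwise non-crossing 4-connected graphs on V, none of them globally rigid. Then |ℋ| < 2n, and a set of input edges that covers ℋ and costs at most 2OPT can be found in polynomial time.*

*Proof.* Fix H₀ ∈ ℋ and put X_{H₀} = V. For H ≠ H₀, let (X_H, S_H, Y_H) be a partition witnessing that H and H₀ are non-crossing.

Suppose that X_H meets X_{H′}, where H, H′ ≠ H₀ are distinct. The neighbourhood in H₀ of a common vertex shows that Y_H = Y_{H′}. Take y in this set. Its closed neighbourhoods in H and H′ are the cliques V − X_H and V − X_{H′}.

Let (X, S, X′) be a partition for H and H′. If y ∈ S, then X_H = X and X_{H′} = X′, which are disjoint. So by symmetry y ∈ X′, and then X_H = X ⊆ X_{H′}. The inclusion is strict, since otherwise H′ would be a 4-connected union of two cliques, contrary to (E2). Moreover, every edge of H with an end in X_H is an edge of H′. The same holds with H₀ in place of H′.

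The sets X_H are therefore distinct and laminar. This gives the size bound and makes ℋ a rooted tree. For an edge uv, the members H with v ∈ X_H and uv ∉ H form a path directed towards the root. Since V − X_H is a clique of H, the members not containing uv form the union of two such paths, one for each end.

Following [9], give each path the cost of its edge and find a cheapest set of paths covering the tree. This takes polynomial time, since the incidence matrix is totally unimodular. An optimal globally rigid subgraph covers ℋ, so the cost is at most 2OPT. ∎

The algorithm finds obstacles only as they are needed. These auxiliary graphs may contain pairs that are not input edges.

**Algorithm MinCostGlobRig3**

(i) Find a cheapest rigid spanning subgraph by the greedy algorithm.

(ii) Extend it to a 4-connected graph G₁ by Lemma 5.1. Put ℒ = ∅.

(iii) Find a cover F₁ of ℒ by Lemma 5.2. Put G₂ = G₁ + F₁ and 𝒮 = ∅.

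(iv) Find a cover F₂ of 𝒮 by Lemma 5.2. If G₂ + F₂ is globally rigid, output it. Otherwise extend it greedily to a saturated graph H. If H crosses no member of 𝒮, add H to 𝒮 and repeat (iv).

(v) Otherwise, test the four graphs of Theorem 4.7 for a crossing pair to find a blocker containing G₂. Extend it to a normal blocker H\*. If some H′ ∈ ℒ has Pl(H′) ∩ Pl(H\*) ≠ P̄, replace one such H′ by a normal blocker containing H′ ∪ H\*. If there is none, add H\* to ℒ. Return to (iii).

*Proof of Theorem 1.1.* Step (v) is well defined by Theorem 4.7, Lemma 3.4 and (M). Any two members of ℒ contain G₁, and their spaces Pl meet in P̄. By Theorem 3.5 they are non-crossing. The members of 𝒮 are non-crossing by construction. So Lemma 5.2 applies in (iii) and (iv). Crossing can be tested in polynomial time, because a witnessing partition is determined by one vertex of X and one vertex of X′.

Each graph added to 𝒮 contains the current cover F₂, so it is new. Step (iv) is thus repeated at most 2n times in succession. Similarly, H\* contains F₁, so step (v) either adds a member to ℒ or strictly enlarges one. This happens O(n³) times.

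The output is globally rigid. Step (i) costs at most OPT. Step (ii) and the final sets F₁ and F₂ each cost at most 2OPT. The total is at most 7OPT. ∎

## 6 Higher dimensions

*Proof of Theorem 1.2.* We may assume n ≥ d + 2. Find a cheapest minimally rigid spanning subgraph G in ℝ^d. It costs at most OPT. For each other input edge e, let Ω_e be a non-zero stress of G + e at a fixed generic configuration. For a set F of such edges, put

  ρ(F) = dim ∑_{e∈F} im Ω_e.

The matrices Ω_e, e ∈ F, span the stresses of G + F. By the shared stress kernel criterion of [12], G + F is globally rigid if and only if ρ(F) = n − d − 1.

The function ρ is monotone, submodular and integer valued, and it can be evaluated as in Section 2.1. By Wolsey's theorem [19], the greedy algorithm finds a set F with ρ(F) = n − d − 1 and cost at most (1 + ln n)OPT. ∎

## 7 Concluding remarks

Giving cost zero to the edges of a prescribed graph shows that Theorems 1.1 and 1.2 also apply to the cheapest globally rigid supergraph problem of [14]. I do not expect the ratio 7 to be best possible. By the coning argument of [13], any ratio achieved in ℝ³ is also achieved for the cheapest 2-connected spanning subgraph problem.

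It remains open whether a constant ratio is possible for each fixed d ≥ 4. Two parts of our proof are three-dimensional: the sparsity arguments based on Theorem 2.2, and the analysis of vertices of degree five. The proof of Lemma 4.6 works in any dimension. This suggests the following question: are two distinct saturated graphs in ℝ^d always non-crossing when their intersection is rigid and (d + 1)-connected?
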